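# Learning and Verifying Nested Quantified Queries by Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abouzied, Angluin, Papadimitriou, Hellerstein and Silberschatz learned *role-preserving qhorn* queries over data with one level of nesting by asking a user to label examples. They left deeper nesting open. We settle this problem for a nested version of their class, in which quantifiers alternate freely, rule bodies are existential tree patterns, and every universal quantifier carries a guarantee clause. A query with $k$ quantifiers, over a tree-shaped schema with at most $n$ fields per type, can be learned exactly with $O(k(n+\lg k))$ membership questions. This number does not depend on the nesting depth $d$ or the causal density $\theta$, and it is optimal for $k\le 2^{n/4}$. The learner runs in time $(k+n)^{O(d(\theta+1))}$, which is polynomial for fixed $d$ and $\theta$. For $d\ge2$ and questions written out in full, the exponent is optimal up to a constant factor. Dropping the guarantee clauses, or allowing universal quantifiers in rule bodies, makes even verification exponential at depth two.

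## 1 Introduction

Your laboratory is moving, and the shipping clerk asks which pallets must go on the slow truck. You know one when you see it: every carton with a glass bottle is padded and has a warning label, and there is a carton whose acids are all sealed. You cannot put this in a form that his software accepts, so he offers to show you pallets instead. You reject the first one. What has he learned? The fault may lie in one bottle, in a missing carton, or in a carton that looks right but holds one thing too many. Had the cartons been packed in crates, he would have had still more places to look.

Abouzied et al. [1] studied such conversations when an object is one set of flat tuples. Their *qhorn* queries are conjunctions of quantified Horn expressions. Each expression has a *guarantee clause*, which forbids satisfying it vacuously. General qhorn needs exponentially many questions. For *role-preserving* queries, in which no variable is both a premise and a conclusion, they gave a learner that asks $O(kn\lg n+n^{\theta+1})$ questions. Here the *causal density* $\theta$ bounds the number of rules with the same conclusion. They left open the case of several levels of nesting, where one expression has several quantifiers [1, §6].

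Later work explains why this case is delicate. Existential tree queries can be learned in polynomial time at any depth [5]. But for concepts built from $\forall$, $\exists$ and conjunction, a set of examples that identifies a *given* concept cannot be computed in polynomial time unless P = NP, and the general construction in [7] is non-elementary. We therefore ask: *what does each further level of nesting cost the user?*

For role-preserving queries with guarantee clauses, we show that depth has no effect on the number of questions needed. The whole cost falls on the size of the questions, and we determine that cost.

### 1.1 Our contributions

We define role-preserving nested qhorn (§2). Its rules may occur under any quantifiers, have existential tree patterns as bodies and have nested queries as heads. At depth one it is the class of [1]. For this class we prove the following.

1. $O(k(n+\lg k))$ membership questions suffice, at every depth and causal density (§3). This is optimal for $k\le2^{n/4}$.
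2. The same learner runs in time $(k+n)^{O(d(\theta+1))}$. If questions may share repeated parts, then $d$ can be replaced by one plus the largest number of consecutive universally quantified levels, at the cost of a factor polynomial in the schema size.
3. Every query has a verification set within the same bounds (§4). For $d\ge 2$, no learner or verifier that writes its questions in full can improve the exponent by more than a constant factor.

We also show that two features of the class are necessary already at depth two. Without guarantee clauses, verification needs exponentially many questions. With universal quantifiers in bodies, it needs questions of exponential total size. All our lower bounds are unconditional.

The learner rests on two ideas. First, guarantee clauses give every query a *canonical object*, which satisfies only those queries of the class that the query entails. One question then tests whether a hypothesis is complete. Second, if every rejected example is left in the set shown to the user, her responses are consistent with a *single* existential expression of her query. Each subquery can then be learned once, so costs add across levels instead of multiplying.

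## 2 Preliminaries

**Definition 2.1.** A **schema** is a finite rooted tree of *types*. Each type has at most $n$ *fields*. A field is either a Boolean *variable* or a *set field* $a$, which leads to its own child type $\tau_a$. An **object** of a type gives a truth value to each variable, and gives each set field $a$ a finite, possibly empty, set of objects of type $\tau_a$. The **depth** $d$ is the height of the tree.

Fields of different types are distinct. As in [1], variables stand for propositions supplied by the user, and we assume that they can be set independently.

### 2.1 Nested qhorn

**Definition 2.2.** A **query** over a type is a finite, possibly empty, conjunction of *expressions* of the forms
$$x,\qquad \exists a(e),\qquad \forall a(\beta\to\eta).$$
Here $x$ is a variable and $a$ is a set field of the type, and $e,\beta,\eta$ are queries over $\tau_a$. An expression of the third form is a **rule**. Its *head* $\eta$ is nonempty. Its *body* $\beta$ is a **pattern**, that is, a query with no $\forall$ at any level.

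The expression $\exists a(e)$ holds if some member of $a$ satisfies $e$. The rule holds if every member of $a$ that satisfies $\beta$ also satisfies $\eta$, *and some member satisfies $\beta$*. The last condition is the **guarantee clause**. When the body is empty we write $\forall a(\eta)$.

The query of the introduction is
$$\forall\,\mathit{cartons}\big(\exists\,\mathit{bottles}(\mathit{glass})\to \mathit{padded}\wedge\exists\,\mathit{labels}(\mathit{warning})\big)\ \wedge\ \exists\,\mathit{cartons}\big(\forall\,\mathit{bottles}(\mathit{acid}\to\mathit{sealed})\big).$$

Each expression is *on* one field, namely $x$ or $a$. Let $\gamma^f$ be the conjunction of the outermost expressions of $\gamma$ that are on $f$. We say that $\gamma$ *mentions* $f$ if $\gamma^f$ is nonempty. We write $\models$ for both satisfaction and entailment, and $\equiv$ for equivalence.

The object $\top$ has every variable true and every set field equal to $\{\top\}$. It satisfies all queries. Since fields take their values independently, $\gamma\models\psi$ holds iff $\gamma^f\models\psi^f$ for every $f$.

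### 2.2 Role-preserving nested qhorn

**Definition 2.3.** A field is a **head field** of $q$ if the head of some rule, anywhere in $q$, mentions it. All other fields are **body fields**. The query is **role-preserving** if no rule body mentions a head field.

The example is role-preserving, with head fields *padded*, *labels* and *sealed*. The query "every carton with a glass bottle has only sealed bottles" is not, because its body and head both mention *bottles*.

**Definition 2.4.** The **size** $k=|q|$ is the number of quantifiers in $q$, including those in bodies. The **causal density** $\theta$ is the maximum, over fields $f$, of the number of inequivalent nonempty bodies among all rules whose heads mention $f$. The **universal depth** $\delta\le d$ is the length of the longest chain of consecutively nested set fields each of which has a rule on it somewhere in $q$.

The example has $k=5$, $\theta=1$ and $\delta=2$. We assume $k\ge1$ for the target query and put $s=k+n$.

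If the root has a single set field, with flat members, we recover role-preserving qhorn. After each dominated rule is replaced by its guarantee clause, our $\theta$ is at most that of [1].

### 2.3 Learning with membership questions

A **membership question** is an object of the root type. The user responds *yes* if it satisfies her target query $q$, and *no* otherwise. The learner knows only the schema, and must output a query equivalent to $q$. A question is *written in full* if it is given as a tree. It is *shared* if it is given as a directed acyclic graph in which a sub-object may have several parents.

## 3 Query Learning

**Theorem 3.1.** *There is a deterministic algorithm that learns every role-preserving nested qhorn query, and outputs an equivalent role-preserving query of no greater size.*

1. *It asks $O(k(n+\lg k))$ membership questions.*
2. *With questions written in full, it runs in time $s^{O(d(\theta+1))}$.*
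3. *With shared questions, it runs in time polynomial in the size of the schema and in $s^{(\delta+1)(\theta+1)}$.*

*Proof.* The algorithm first finds the head fields (Lemma 3.2). It then calls the procedure Learn on the root, with nothing known in advance. Lemma 3.10 gives correctness and part 1. Lemma 3.11 gives parts 2 and 3. ∎

### 3.1 Learning head fields

**Lemma 3.2.** *At most $2(k+1)n$ questions determine which set fields occur in $q$ and which fields are head fields.*

*Proof.* Take the root object $\top$ and replace the value of its one occurrence of the set field $a$ by a set $S$. On a singleton $\{o\}$, the expression $\exists b(e)$ says that $o\models e$. Because of its guarantee clause, $\forall b(\beta\to\eta)$ says that $o\models\beta\wedge\eta$. Apply this along the path from the root to $a$. The response is yes iff $S$ satisfies every expression on $a$ that occurs anywhere in $q$.

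With $S=\emptyset$, the response is no iff $a$ occurs in $q$. We explore the schema downwards and enter only the set fields that occur. There are at most $k$ of them.

Now let $f$ be a field of $\tau_a$. Let $o$ be $\top$ with $f$ made false or empty, and take $S=\{\top,o\}$. The object $o$ fails exactly the expressions on $f$. So the response is no iff some rule has a head that mentions $f$ and a body that does not. As $q$ is role-preserving, this holds iff $f$ is a head field. ∎

We delete from the schema the set fields that do not occur, and leave them empty in all later questions. **For the rest of §3, every query respects the roles just found:** its rule bodies mention only body fields, and its rule heads mention only head fields.

For a type $\tau_a$, let $B$ and $H$ be its sets of body and head fields. A query over $\tau_a$ splits as $e=e^B\wedge e^H$. An object is a pair $(u,v)$ of values for $B$ and for $H$. All inductions below are on the height of the type.

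### 3.2 Constructing canonical objects

A pattern $T$ can be read as an object $\mathrm{ob}(T)$. Its true variables are those in $T$, and its field $b$ has a member $\mathrm{ob}(t)$ for each expression $\exists b(t)$ in $T$. As with conjunctive queries [8], an immediate induction shows that $T$ entails a pattern $D$ iff $\mathrm{ob}(T)\models D$. In particular,
$$T\models\exists b(e)\iff T\text{ contains some }\exists b(t)\text{ with }t\models e. \tag{1}$$

For an expression $c$ of a pattern, define the **cut** $T\setminus c$ as follows.

- If $c$ is a variable, delete it from $T$.
- If $c=\exists b(e)$, replace each $\exists b(t)$ in $T$ by the expressions $\exists b(t\setminus c')$, one for each expression $c'$ of $e$. If $e$ is empty, this deletes $\exists b(t)$.

For example, cutting $\exists b(x\wedge y\wedge z)$ by $\exists b(x\wedge y)$ gives $\exists b(y\wedge z)\wedge\exists b(x\wedge z)$.

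**Lemma 3.3.** *For every pattern $D$, we have $T\setminus c\models D$ iff $T\models D$ and $D\not\models c$. In particular, $T\models T\setminus c$ and $T\setminus c\not\models c$.*

*Proof.* This is clear when $c$ is a variable. Let $c=\exists b(e)$. By (1) and induction, $T\setminus c\models\exists b(g)$ iff there are $t$ and $c'$ with $t\models g$ and $g\not\models c'$. That is, $T\models\exists b(g)$ and $g\not\models e$. By (1) again, $D\not\models c$ iff $g\not\models e$ for every $\exists b(g)$ in $D$. The cut does not change other fields. For the last sentence, take $D=T\setminus c$. ∎

Let $\rho$ be a query on a single set field $a$. Its **requirements** are the operands $e$ of its expressions $\exists a(e)$, together with the bodies of its rules. An object of type $\tau_a$ is **legal** for $\rho$ if it satisfies the head of every rule of $\rho$ whose body it satisfies. Thus a set satisfies $\rho$ iff all its members are legal and each requirement is met by some member.

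For a query $e$ over $\tau_a$, let $\rho[e]$ be the conjunction of the heads of those rules of $\rho$ whose bodies $e$ entails. Put $\bar e=e\wedge\rho[e]$. A legal object that satisfies $e$ also satisfies $\bar e$. Since $\rho[e]$ mentions only head fields, $e$ and $\bar e$ entail the same bodies.

The **skeleton** $\mathrm{sk}(\gamma)$ of a query is a pattern. It consists of the variables of $\gamma$ and the expressions $\exists a(\mathrm{sk}(\bar w))$, for each set field $a$ and each requirement $w$ of $\rho=\gamma^a$. A pattern is its own skeleton.

**Lemma 3.4.** *The queries $\gamma$ and $\mathrm{sk}(\gamma)$ entail the same patterns.*

*Proof.* We show by induction that $\gamma\models\mathrm{sk}(\gamma)$ and $\mathrm{ob}(\mathrm{sk}(\gamma))\models\gamma$, which suffices. The first claim follows from $\gamma^a\models\exists a(\bar w)$. For the second, the member $\mathrm{ob}(\mathrm{sk}(\bar w))$ satisfies $\bar w$, so it meets the requirement $w$. If it satisfies a body $\beta$, then $\bar w\models\mathrm{sk}(\bar w)\models\beta$, so the corresponding head is part of $\bar w$. Hence the member is legal. ∎

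To expose a rule that is absent from $\rho$, we need a member that satisfies its body without triggering other rules for the same head field. Let $T$ be a pattern on $B$. The set $\mathrm{Probes}_\rho(T)$ consists of $T$ and all patterns obtained as follows. Choose a head field $f$, and list the inequivalent nonempty bodies of the rules of $\rho$ whose heads mention $f$. Choose at most one expression from each body. Cut $T$ by the chosen expressions, one after another.

**Lemma 3.5.** *The pattern $T$ entails all its probes. If $T$ entails a pattern $D$ and $f$ is a head field, then some probe $T'$ has $T'\models D$ and $\rho[T']^f=\rho[D]^f$.*

*Proof.* The first claim follows from Lemma 3.3. For the second, take each listed body that $D$ does not entail, and choose one of its expressions that $D$ does not entail. By Lemma 3.3, the resulting probe entails $D$ and entails none of these bodies. ∎

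**Definition 3.1.** The **canonical object** $\mathrm{can}(\gamma)$ makes a variable true iff it is in $\gamma$. For a set field $a$, let $\rho=\gamma^a$. The value of $a$ consists of the objects
$$\mathrm{can}(\bar e),\qquad e\in\{w\}\cup\mathrm{Probes}_\rho(\mathrm{sk}(w^B)),\quad w\text{ a requirement of }\rho.$$

When only some fields are under discussion, $\mathrm{can}(\gamma)$ denotes the values of those fields.

**Lemma 3.6.** *For all queries $\gamma$ and $\psi$, we have $\mathrm{can}(\gamma)\models\psi$ iff $\gamma\models\psi$.*

*Proof.* We argue by induction, one field at a time. Variables are immediate, so let $\rho=\gamma^a$. Each member $\mathrm{can}(\bar e)$ comes from a requirement $w$ with $w\models e$, by Lemmas 3.4 and 3.5. By induction, the member satisfies exactly the queries that $\bar e$ entails. So all members are legal and all requirements are met. Hence $\mathrm{can}(\rho)\models\rho$, which proves one direction.

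Suppose that $\mathrm{can}(\rho)\models\exists a(g)$. Then some $\bar e$ entails $g$. Since $\rho\models\exists a(\bar e)$, we get $\rho\models\exists a(g)$.

Suppose that $\mathrm{can}(\rho)\models\forall a(D\to\eta)$. *By the guarantee clause*, some member satisfies $D$. So some requirement $w$ entails $D$. This gives $\rho\models\exists a(D)$ and $\mathrm{sk}(w^B)\models D$.

For each head field $f$, Lemma 3.5 gives a probe $T'$ of $\mathrm{sk}(w^B)$ with $T'\models D$ and $\rho[T']^f=\rho[D]^f$. The member built from $T'$ satisfies $D$, and therefore satisfies $\eta$. By induction, $\rho[D]^f\models\eta^f$. As $f$ was arbitrary, $\rho[D]\models\eta$. Together with $\rho\models\exists a(D)$, this shows that $\rho$ entails the rule. ∎

### 3.3 Isolating one existential expression

Let Ask be an oracle on finite sets, and let $W$ be a set that it rejects. We define an oracle $\mathrm{Isolate}(\mathrm{Ask},W)$ on single elements. It keeps a set $N$, initially empty. Given $o$, it returns $\mathrm{Ask}(W\cup N\cup\{o\})$. If the response is no, it adds $o$ to $N$.

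For example, take the target $\exists a(x_1\wedge x_2)\wedge\exists a(x_2\wedge x_3)$ and $W=\emptyset$. The tuples $011$, $101$, $110$ lead to the questions $\{011\}$, $\{011,101\}$, $\{011,101,110\}$. The responses are no, no, yes. These are the values of $x_1\wedge x_2$ on the three tuples.

**Lemma 3.7.** *Let $\mathcal E$ be a finite family of sets. Suppose that Ask accepts exactly the sets that meet every member of $\mathcal E$, and that it rejects $W$. For every sequence of calls to $\mathrm{Isolate}(\mathrm{Ask},W)$, there is one $E\in\mathcal E$, disjoint from $W$, such that each call on an element $o$ returns yes iff $o\in E$.*

*Proof.* Call $E$ *alive* if it is disjoint from $W\cup N$. Some set is alive initially. An element joins $N$ only after a no, so some set stays alive. The family of live sets is finite and only shrinks. Hence some $E$ is alive throughout, even if the sequence is infinite. No rejected element lies in $E$. Every accepted element lies in $E$, since $W\cup N\cup\{o\}$ meets $E$ and $W\cup N$ does not. ∎

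So a deterministic procedure that uses this oracle runs exactly as it would against one fixed $E$.

### 3.4 Learning the body of a rule

We will have an oracle that tells whether a pattern entails the body of *some* rule that is still missing. Algorithm 1 extracts one such body. While it works on a set field $b$, we write $T\langle Z\rangle$ for $T$ with its expressions on $b$ replaced by $\exists b(z)$, $z\in Z$.

```
Algorithm 1  Shrink(T, Ask)

for each variable x in T:
    if Ask(T without x) = yes: delete x from T
for each set field b:
    S ← list of all t with ∃b(t) in T;   W ← ∅
    while S is nonempty and Ask(T⟨W⟩) = no:
        by binary search, truncate S to its shortest prefix
            with Ask(T⟨W ∪ S⟩) = yes
        remove the last element t from S
        I ← Isolate(Z ↦ Ask(T⟨Z⟩), W ∪ S)
        add Shrink(t, I) to W
        append to S the patterns that I rejected
    T ← T⟨W⟩
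return T
```

The binary search treats the whole list as accepted and the empty prefix as rejected. It truncates $S$ after each yes. The **width** of a pattern is the largest number of expressions on one set field in any one of its conjunctions, at any level.

**Lemma 3.8.** *Let $\mathcal M$ be a finite set of patterns. Suppose that Ask accepts exactly the patterns that entail a member of $\mathcal M$, and that it accepts $T$. Then Shrink returns a pattern $T^*$ that entails some $\beta\in\mathcal M$. For every such $\beta$, we have $T^*\equiv\beta$ and $|T^*|\le|\beta|$.*

*If $T$ has width at most one, then the number of calls to Ask is*
$$Q=O\big((|\beta|+1)(n+\lg(|\beta|+1))\big),$$
*and all patterns used have width at most $Q+1$.*

*Proof.* Call the most recently accepted pattern *current*. Before any pattern is accepted, the input is current.

*Step 1: whatever the responses, each question is entailed by the current pattern, and the output is equivalent to the current pattern.* We use induction. The claim is clear while variables are tested. In the while loop, outside the recursive call, the current pattern is equivalent to $T\langle W\cup S\rangle$, and questions are formed from this by deletion.

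During the recursive call, the current pattern is equivalent to $T\langle W\cup S\cup N\cup\{t'\}\rangle$, where $t'$ is current for that call. Indeed, an inner question $o$ is entailed by $t'$, so the resulting outer question is entailed by this pattern. If $o$ is accepted, it takes the place of $t'$. If it is rejected, it joins $N$, which changes nothing up to equivalence.

*Step 2: the case $\mathcal M=\{\beta\}$.* The variables kept are those of $\beta$. Fix a set field $b$. By (1), $T\langle Z\rangle$ is accepted iff, for each $\exists b(e)$ in $\beta$, some member of $Z$ entails $e$.

At the recursive call, $W\cup S$ is rejected and $W\cup S\cup\{t\}$ is accepted. By Lemma 3.7, the call runs against a single operand $e$ that no member of $W\cup S$ entails. So $t\models e$. By induction, the call returns a pattern equivalent to $e$ and no larger. This pattern joins $W$, so no $e$ is treated twice and the loop ends. At its end $T\langle W\rangle$ entails $\beta$, by Step 1, and the members of $W$ are equivalent to distinct operands $e$. Hence $T^*\equiv\beta$ and $|T^*|\le|\beta|$.

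*Step 3: general $\mathcal M$.* By Step 1, the current patterns only get weaker. Each entails a member of the finite set $\mathcal M$, so some $\beta\in\mathcal M$ is entailed by all of them. For any such $\beta$, the accepted questions entail $\beta$ and the rejected ones do not. The run is therefore the run against $\{\beta\}$, and Step 2 applies. Every member of $\mathcal M$ that $T^*$ entails is such a $\beta$.

*Step 4: counting.* Each question is obtained by deletion from the pattern that the algorithm holds. A rejection adds at most one pattern to each list, and that pattern is a part of the question. So the width grows by at most one per question.

By Step 2 there are at most $|\beta|$ recursive calls in all. Each is preceded by one loop test and one binary search. Every invocation asks at most one further question per field. Thus
$$Q\le(|\beta|+1)n+|\beta|\,(2+\lg(Q+1)).$$
Apply $\lg z\le z/2+1$ to $z=(Q+1)/(|\beta|+1)$ and solve for $Q$. ∎

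### 3.5 Learning rules and existential expressions

The procedure $\mathrm{Learn}(F,\gamma,\mathrm{Ask})$ is given a set $F$ of fields of one type and a *known* query $\gamma$ on $F$. Its oracle decides $\gamma\wedge\xi$ for an unknown query $\xi$ on $F$. The number of questions must not depend on $\gamma$. This matters because the head of one rule may apply to many existential expressions, and we can afford to learn it only once.

The procedure treats one field at a time and gives the others their values in $\top$. We show only the value of that one field in a call to Ask. It collects new expressions in $\sigma$. While it works on a set field $a$, the symbol $\rho$ denotes the current $(\gamma\wedge\sigma)^a$.

For a pattern $T$ on the body fields of $\tau_a$, let $\mathrm{Test}(T)$ be yes iff Ask *rejects*
$$\{\top\}\cup\{\mathrm{can}(T'\wedge\rho[T']) : T'\in\mathrm{Probes}_\rho(T)\}.$$
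Let $T_\top$ be the pattern that reads as the body part of $\top$. It has width at most one and entails every pattern on $B$.

```
Algorithm 2  Learn(F, γ, Ask)

σ ← empty query
for each variable x in F that is not in γ:
    if Ask(x = false) = no: add x to σ
for each set field a in F:
    while Test(T⊤) = yes:                                  (rules)
        β ← Shrink(T⊤, Test)
        η ← Learn(H, ρ[β], v ↦ Ask({⊤, (can(β), v)}))
        add ∀a(β → η) to σ
    while Ask(can(ρ)) = no:                                (requirements)
        I ← Isolate(Ask, can(ρ)), except that I rejects an object
            that is illegal for ρ without asking and without keeping it
        e1 ← Learn(B, empty query, u ↦ I(u, ⊤))
        e2 ← Learn(H, ρ[e1], v ↦ I(can(e1), v))
        add ∃a(e1 ∧ e2) to σ
return σ
```

Let $\varphi=(\gamma\wedge\xi)^a$ be the target on $a$. Call a rule $\forall a(\beta\to\eta)$ of $\varphi$ **missing** if $\rho[\beta]\not\models\eta$. The rules of $\gamma$ are never missing.

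**Lemma 3.9.** *$\mathrm{Test}(T)$ is yes iff $T$ entails the body of a missing rule.*

*Proof.* The member $\top$ meets all requirements. So the set is rejected iff the object built from some probe $T'$ is illegal for $\varphi$. By Lemma 3.6, this means that some rule $\forall a(\beta\to\eta)$ of $\varphi$ has $T'\models\beta$ and $\rho[T']\not\models\eta$. In that case $T\models\beta$. The rule is also missing, since $\rho[T']$ contains $\rho[\beta]$.

Conversely, suppose that the rule is missing and $T\models\beta$. Choose $f$ with $\rho[\beta]^f\not\models\eta^f$. Lemma 3.5 gives a probe $T'$ with $T'\models\beta$ and $\rho[T']^f\not\models\eta^f$. ∎

Put $L=n+\lg(k+1)$.

**Lemma 3.10.** *There is an absolute constant $C$ such that, if Ask decides $\gamma\wedge\xi$ and $|\xi|\le k$, then Learn returns a query $\sigma$ with the following properties.*

- *(a) $\gamma\wedge\sigma\equiv\gamma\wedge\xi$.*
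- *(b) $|\sigma|\le|\xi|$, and $\sigma$ mentions only fields that $\xi$ mentions. If a rule anywhere in $\sigma$ has a head that mentions $f$, then so does a rule in $\xi$ with an equivalent body.*
- *(c) Learn makes at most $2n+CL|\xi|$ calls to Ask.*

*Proof.* We use induction. Each variable is settled by at most one call. Fix a set field $a$. We maintain the invariant $\varphi\models\rho$, and we charge each iteration to expressions of $\xi^a$ that have not been charged before.

The set $\{\top,o\}$ satisfies a query on $a$ iff $o$ is legal for that query. So the invariant implies:
$$\text{every object that is legal for }\varphi\text{ is legal for }\rho. \tag{2}$$

*The first loop.* By Lemmas 3.8 and 3.9, the pattern $\beta$ entails the body of a missing rule. Let $R$ be the set of missing rules whose bodies it entails. Each of these bodies is equivalent to $\beta$ and at least as large. Let $\eta^*$ be the conjunction of the heads in $R$. We claim that
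$$\varphi[\beta]\equiv\rho[\beta]\wedge\eta^*.$$
By Lemma 3.6, $(\mathrm{can}(\beta),v)$ is legal for $\varphi$ iff $v\models\varphi[\beta]$, and likewise for $\rho$. So (2) gives $\varphi[\beta]\models\rho[\beta]$. Also, $\eta^*$ is part of $\varphi[\beta]$. In the other direction, every further head in $\varphi[\beta]$ belongs to a rule that is not missing, so $\rho[\beta]$ entails it. This proves the claim.

The recursive call therefore has an oracle for $\rho[\beta]\wedge\eta^*$. By induction it returns $\eta$ with $\rho[\beta]\wedge\eta\equiv\varphi[\beta]$ and $|\eta|\le|\eta^*|$. The head $\eta$ is nonempty, since the rules in $R$ are missing.

The target entails the new rule. Indeed, it has a requirement equivalent to $\beta$, and each legal object that satisfies $\beta$ also satisfies $\varphi[\beta]$. So the invariant is kept. The rules in $R$ are never missing again, and we charge the iteration to them. From now on, every set that satisfies $\rho$ meets their requirements.

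When the loop ends, no rule is missing. If $o$ is legal for $\rho$ and satisfies the body $\beta'$ of a rule of $\varphi$, then $o$ satisfies $\rho[\beta']$, and hence the head of that rule. With (2), this shows that $\rho$ and $\varphi$ have the same legal objects. The second loop adds no rules, so this remains true.

*The second loop.* The set $W=\mathrm{can}(\rho)$ satisfies $\rho$, so its members are legal. If Ask accepts $W$, then $\rho\models\varphi$ by Lemma 3.6. With the invariant, this gives (a).

Suppose that Ask rejects $W$. For each requirement $w$ of $\varphi$, let $E_w$ be the set of legal objects that satisfy $w$. A set of legal objects is accepted iff it meets every $E_w$. Illegal objects lie in no $E_w$. So by Lemma 3.7, the oracle $I$ decides one fixed set $E_w$ throughout both recursive calls, and $W$ does not meet this set. Thus $w$ is the requirement of an uncharged expression of $\xi^a$. We charge the iteration to that expression.

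The object $(u,\top)$ is always legal, and it lies in $E_w$ iff $u\models w^B$. By induction, $e_1\equiv w^B$. Next, $(\mathrm{can}(e_1),v)$ lies in $E_w$ iff $v\models\rho[e_1]\wedge w^H$. By induction,
$$\rho[e_1]\wedge e_2\equiv\rho[e_1]\wedge w^H.$$
So $e_1\wedge e_2$ and $w$ agree on legal objects. The invariant is kept, and every later $W$ meets $E_w$.

*Size and cost.* No expression is charged twice, so both loops end. Each new expression has no more quantifiers than the expressions charged for it. Each new rule has a body equivalent to those in $R$, and its head mentions only fields that $\eta^*$ mentions. Part (b) follows by induction.

For (c), let $C_0$ be the constant in Lemma 3.8, and let $C=C_0+5$. Let $\beta_0$ be the body of a rule in $R$. An iteration of the first loop makes at most
$$1+C_0L(|\beta_0|+1)+2n+CL|\eta^*|\ \le\ CL(1+|\beta_0|+|\eta^*|)$$
calls. An iteration of the second loop makes at most
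$$1+4n+CL|w|\ \le\ CL(1+|w|)$$
calls, even if we count every call to $I$. In both cases the cost is at most $CL$ times the number of quantifiers charged. The remaining calls are the variable tests and the two final loop tests, which come to at most two per field. ∎

### 3.6 Running time

**Lemma 3.11.** *The algorithm meets the time bounds of Theorem 3.1.*

*Proof.* Call a query *small* if it has size at most $k$ and causal density at most $\theta$. By Lemma 3.10(b), the final output is small. Every known query that arises during the run is a conjunction of disjoint parts of the final output, so it is small too. If $\rho$ is small, then so are $\rho[T]$ for every $T$, and $\bar w$ for every requirement $w$.

A conjunction inside a small query has at most $s$ expressions. Hence there are at most $1+n(s+1)^\theta$ probes of a pattern. Forming a probe multiplies the width by at most $s^\theta$.

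*Questions written in full.* The patterns that we cut are skeletons of small queries, of width at most $k$, and questions of Shrink, of width $s^{O(1)}$. So all probes have width $s^{O(\theta+1)}$.

In the recursion that defines $\mathrm{can}$, each set field receives either a small query or a part of a probe. A small query produces $s^{O(\theta+1)}$ members. A part of a probe has no rules, so each of its requirements $t$ produces only $\mathrm{can}(t)$ and $\mathrm{can}(t^B)$. A set in a question contains, besides such members, only $\top$, the object being tested, and the $s^{O(1)}$ objects kept by Isolate.

Thus every set in every question has $s^{O(\theta+1)}$ members. All objects and patterns therefore have size $s^{O(d(\theta+1))}$. We decide whether a query entails a body by Lemma 3.4 and (1). This test, cutting, and checking legality all take time polynomial in the sizes involved. Part 2 follows.

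*Shared questions.* We memoize the constructions. In computing $\mathrm{can}$ or $\mathrm{sk}$, a small query on a field $a$ leads to $s^{O(\theta+1)}$ small queries on fields of $\tau_a$. If $q$ has no rule on $a$, then neither has any query of the run. In that case each successor has the form $w^b$, where $w$ is an operand that occurs in the query from which the construction started. There are at most $kn$ of these.

Every small query of the construction is therefore reached in at most $\delta$ steps from one of $s^{O(1)}$ starting points. So there are $s^{O((\delta+1)(\theta+1))}$ of them, and the same bound holds for the number of nodes in a skeleton.

Each node of a cut is either an old node $t$ or has the form $t\setminus c'$, where $c'$ occurs in the body used. So a cut multiplies the number of nodes by $s^{O(1)}$. The canonical object of a pattern has at most twice as many nodes as the pattern. Apart from these constructions, each step of Shrink or Learn creates at most one node per level, and at most $k+1$ levels remain after Lemma 3.2. Entailment between patterns and legality can be decided on shared representations by dynamic programming. Finally, each question of Lemma 3.2 has size linear in the schema. Part 3 follows. ∎

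**Optimality of the number of questions.** The counting argument of [1, §3.2.2] gives a matching lower bound. Take one set field over $n$ variables. There are at least $2^{\lfloor n/2\rfloor}$ pairwise incomparable conjunctions of variables. Different choices of $k$ of them, existentially quantified, give inequivalent queries. So at least $k(\lfloor n/2\rfloor-\lg k)$ questions are needed. For $k\le2^{n/4}$ this is $\Omega(kn)$, and Theorem 3.1 gives $O(kn)$.

A lower bound of $\Omega((n/\theta)^{\theta-1})$ questions is stated in [1, §3.2.1]. Its proof considers questions with one tuple besides the all-true tuple. Theorem 3.1 shows that it does not extend to arbitrary questions. It remains valid as a bound on their total size, and Theorem 4.3 extends it in that form.

## 4 Query Verification

A **verification set** for $q$ within a class is a set of objects such that every query of the class that is inequivalent to $q$ disagrees with $q$ on one of them.

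**Corollary 4.1.** *Every role-preserving nested qhorn query has a verification set of $O(k(n+\lg k))$ questions within the class of all such queries over its schema. The set can be computed within the time bounds of Theorem 3.1.*

*Proof.* Run the learner against $q$ and collect its questions. A query of the class that agrees with $q$ on them produces the same run, and so the same output. ∎

The same argument applies to every deterministic exact learner. So the following lower bounds for verification are also lower bounds for learning.

### 4.1 The size of a verification set

In this subsection the schema is a chain of types at levels $0,\dots,d$. Each type but the last has one set field, whose name we omit. A set of variables stands for its conjunction.

**Theorem 4.2.** *For $d,m\ge2$, there are two inequivalent role-preserving queries of depth $d$, with $\theta=0$, $n=(d-1)m$ and size $O(d^2m)$, such that every object on which they disagree has at least $m^{d-1}$ distinct sub-objects.*

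*Proof.* The innermost type has variables $X=X_1\cup\dots\cup X_{d-1}$, where $X_j=\{x_{j,1},\dots,x_{j,m}\}$. Let
$$q_0=\bigwedge_{j<d,\ i\le m}\forall^{j-1}\exists\,\forall^{d-j}(X_j-x_{j,i})\ \wedge\ \bigwedge_{j<d}\forall^{d-1}\exists(X-X_j),\qquad q_1=q_0\wedge\exists^d(X).$$

Take the complete $m$-ary tree of height $d-1$. Give the node with address $(i_1,\dots,i_{d-1})$ the members $X-x_{j,i_j}$, for $j<d$. This object satisfies $q_0$ and not $q_1$.

Now take any object that satisfies $q_0$ and not $q_1$. For a vector $(i_1,\dots,i_{d-1})$, walk down from the root. At step $j$, choose a witness for $\exists\,\forall^{d-j}(X_j-x_{j,i_j})$. The walk ends at an object of level $d-1$ all of whose members satisfy $X_j-x_{j,i_j}$, for every $j$.

Suppose that two vectors differ at $j$ and lead to equal objects. Then all members of that object satisfy $X_j$. By $q_0$, one of them also satisfies $X-X_j$. So $q_1$ holds, a contradiction. ∎

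Taking $m=2$ shows that no learner is polynomial at unbounded depth, even with shared questions.

**Theorem 4.3.** *For $d\ge1$ and $\theta,m\ge2$, consider the role-preserving queries of depth $d$ and causal density at most $\theta$, with $n=(\theta-1)m+1$ and size $O(d^2\theta)$. One of them has no verification set within this class with fewer than $m^{(\theta-1)d}$ innermost objects in total, when questions are written in full.*

*Proof.* For $1\le j\le d$, the type at level $j$ has variables $Y_j$. These form $\theta-1$ disjoint blocks $Y_{j,l}$ of size $m$. The innermost type also has a variable $h$. Let
$$q_0=\bigwedge_j\forall^{j-1}\exists(Y_j)\ \wedge\ \bigwedge_{j,l}\forall^{j-1}\forall(Y_{j,l}\to\forall^{d-j}h).$$
For each set $Z$ that contains exactly one variable of every block, let
$$q_Z=q_0\wedge\forall\big(Y_1-Z\to\forall(Y_2-Z\to\cdots\forall(Y_d-Z\to h)\cdots)\big).$$
All these queries lie in the class.

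Take a path whose object at level $j$ has true variables $Y_j-Z$, with $h$ false at the end. Add $\top$ to each set on the path. The result satisfies $q_0$ and not $q_Z$.

Conversely, take any object that satisfies $q_0$ and not $q_Z$. The first conjuncts of $q_0$ make every guarantee clause of the added expression true. So there is a path that satisfies each $Y_j-Z$ and ends with $h$ false. By $q_0$, no object on this path satisfies a whole block. Its true variables at level $j$ are therefore exactly $Y_j-Z$. Hence the path determines $Z$, and there are $m^{(\theta-1)d}$ choices of $Z$. ∎

Fix $d\ge2$ and $\theta$, and let $m$ grow, so that $s=\Theta(m)$. Theorem 4.2 gives the exponent $d-1$. For $\theta\ge2$, Theorem 4.3 gives the exponent $(\theta-1)d$. In all cases the exponent is at least $d(\theta+1)/4$. So the exponent in Theorem 3.1(2) is optimal up to a constant factor.

### 4.2 Guarantee clauses and pattern bodies are necessary

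Without role preservation, learning is already exponential at depth one [1, Theorem 2.1]. Guarantee clauses, by contrast, can be dropped at depth one if the empty set is allowed as a question [1, §3.2.2]. This changes at depth two.

**Theorem 4.4.** *Suppose that rules are interpreted without guarantee clauses. For $r\ge2$, consider the role-preserving queries of depth two with $\theta=1$, $n=2r$ and size $O(r^2)$. One of them needs $2^r$ questions to verify within this class, whatever the size of the questions.*

*Proof.* Let $A_i=\exists b(y_i)$ and $R_i=\forall b(y_i\to h_i)$, for $i\le r$. Without guarantee clauses, every object satisfies $A_i$ or $R_i$. For $S\subseteq\{1,\dots,r\}$, put
$$q_0=\bigwedge_i\exists a\Big(\bigwedge_{j\ne i}(A_j\wedge R_j)\Big),\qquad q_S=q_0\wedge\exists a\Big(\bigwedge_{i\in S}A_i\wedge\bigwedge_{i\notin S}R_i\Big).$$

Let $o_i$ contain the tuples $\{y_j,h_j\}$ for $j\ne i$, and also the tuple $\{y_i\}$ if $i\notin S$. Then $\{o_1,\dots,o_r\}$ satisfies $q_0$ and not $q_S$.

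Now take any object that satisfies $q_0$, and fix a witness $o_i$ for each of its conjuncts. Suppose that the object fails $q_S$. For $i\in S$, the witness $o_i$ must fail $A_i$. For $i\notin S$, it must fail $R_i$, and so it satisfies $A_i$. Hence $S=\{i:o_i\not\models A_i\}$. Each question thus separates $q_0$ from at most one of the $2^r$ queries $q_S$. ∎

**Theorem 4.5.** *Suppose that guarantee clauses are kept but bodies may contain $\forall$. For $r\ge2$, consider the role-preserving queries of depth two with $\theta\le2$, $n=r$ and size $O(r)$. One of them has no verification set within this class with fewer than $2^r-2$ distinct sub-objects.*

*Proof.* The members of $a$ have a variable $h$ and a set field $b$. The members of $b$ have a set $X$ of $r$ variables. For each nonempty proper subset $S$ of $X$, put
$$q_0=\exists a(\forall b(X)\wedge h)\wedge\forall a(\exists b(X)\to h),$$
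$$\beta_S=\forall b(S)\wedge\bigwedge_{x\notin S}\exists b(X-x),\qquad q_S=q_0\wedge\forall a(\beta_S\to h).$$

Let $o$ have $h$ false and $b=\{X-x:x\notin S\}$. Then $\{\top,o\}$ satisfies $q_0$ and not $q_S$.

The first conjunct of $q_0$ entails the guarantee clause of the added rule. So any object that separates $q_0$ from $q_S$ has a member that satisfies $\beta_S$ and has $h$ false. By $q_0$, this member does not contain the tuple $X$. It therefore contains the tuple $X-x$ iff $x\notin S$. So the member determines $S$. ∎

## 5 Related Work

**Learning and verifying qhorn.** The model, guarantee clauses, role preservation and causal density come from Abouzied et al. [1]. Several of our tools extend theirs. Lemma 3.2 lifts their two-tuple test for head variables. Probes generalize their search roots and their verification question A3. The closure $\bar w$ is their equivalence rule R3, and Theorem 4.3 repeats their block construction at every level. Their search for existential conjunctions also keeps other tuples in each question, but prunes them as it goes. Keeping *every* rejected element is what lets us reuse a learner for a single expression. The handling of a known part $\gamma$ then lets us do so recursively without a loss at each level.

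**Learning Boolean formulas.** Exact learning from questions is due to Angluin [2]. Her learner for monotone DNF walks down to a minimal positive example, as Shrink does for trees. Propositional Horn formulas are learnable when equivalence questions are also allowed [3]. Verification sets are the teaching sets of Goldman and Kearns [11].

**Learning tree-shaped queries.** Ten Cate and Dalmau [5] learn c-acyclic conjunctive queries from membership questions in polynomial time. Funk, Jung and Lutz [10] learn tree queries under ontologies. Konev et al. [12] learn ontologies from entailment and equivalence questions, and Staworko and Wieczorek [14] learn twig queries from given examples. These works allow features that we do not, such as inverse roles or descendant edges. Their queries and concepts have no nested universal quantifiers. Our cut is a form of the tree duals of Nešetřil and Tardif [13] and of the frontier constructions in [5].

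**Modal and description logics.** Nested qhorn with empty bodies resembles the logic of $\forall$, $\exists$ and conjunction. Subsumption in that logic is NP-hard [9], because universal restrictions propagate into existential ones. The normal form of Baader, Küsters and Molitor [4] carries out this propagation. Our skeleton follows the same idea, and Theorem 4.2 exploits the same blow-up. Ten Cate and Koudijs [6] and ten Cate, Koudijs and Ozaki [7] study which such logics can be characterized by finitely many examples. Their depth is unbounded and their universal quantifiers may hold vacuously, so their results and ours concern different classes. We know of no earlier polynomial-time membership-only learner for nested qhorn with both quantifiers, even at depth two.

## 6 Conclusion & Future Work

For role-preserving nested qhorn, a user needs to label only $O(n+\lg k)$ examples per quantifier of her query, however deeply the quantifiers are nested. Depth and causal density determine how large those examples must be. The total cost is polynomial when both are fixed, with exponent $\Theta(d(\theta+1))$ for $d\ge2$ and questions written in full.

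Three problems remain. First, our roles belong to whole fields. It would be useful to let one set field appear in both a body and a head, through different variables. Second, our time bounds are worst-case. We do not know whether a learner can run in time polynomial in the size of the smallest verification set of its particular target. Third, we synthesize examples freely. In practice, one would like to assemble them from sub-objects that already occur in the user's database.
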